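\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}

\title{The two-halfspace closure of three halfspaces is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

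\begin{document}
\maketitle

\begin{abstract}
In fixed dimension, one can separate in polynomial time over the Chv\'atal-Gomory closure, the split closure and the integer hull of a rational polyhedron. The two-halfspace closure of Basu and Jiang lies between the last two. We prove that its membership problem is coNP-complete already for three inequalities in three variables. Moreover, on inputs of size $L$, its improvement over the linear programming bound is NP-hard to approximate within $2^{L^{1-\delta}}$, for any $\delta>0$. The hardness results extend, for every $k\geq 2$, to the $k$-halfspace closure and the $k$-dimensional projection closure of a simplicial cone in $\R^{k+1}$. Thus both hierarchies are easy at their two ends and hard at every level in between. We also give an explicit finite description of the two-halfspace closure, which shows that its facets have polynomial size.
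\end{abstract}

\section{Closures in fixed dimension}

Cutting plane closures approximate the integer hull $P_I:=\conv(P\cap\Z^n)$ of a rational polyhedron $P\subseteq\R^n$ by inequalities that are easy to derive. The {\it Chv\'atal-Gomory (CG) closure} $\cC(P)$ is the intersection of the sets $H_I$ over all rational halfspaces $H\supseteq P$. The {\it split closure} $\cS(P)$ of Cook, Kannan and Schrijver~\cite{CKS} is the intersection of the polyhedra
$$P^{\pi,\pi_0}:=\conv\{x\in P:\langle\pi,x\rangle\leq\pi_0\text{ or }\langle\pi,x\rangle\geq\pi_0+1\},\qquad \pi\in\Z^n,\ \pi_0\in\Z.$$
When $n$ is part of the input, separation over either closure is NP-hard~\cite{Eis,CL}, as is integer programming itself. When $n$ is fixed, all of this difficulty disappears.

\begin{theorem}\label{thm:known}
Fix $n$. Given a rational polyhedron $P\subseteq\R^n$, one can in polynomial time compute an inequality description of $P_I$~\cite{Len,CHKM,Har}, compute one of $\cC(P)$~\cite{BE,Har}, and solve the separation problem for $\cS(P)$~\cite[Theorem 1.6]{BN}.
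\end{theorem}

\paragraph{Closures from several halfspaces.} Basu and Jiang~\cite{BJ} generalized the CG closure in two ways. They point to Keller's thesis~\cite{Kel} for closely related operators.

\begin{definition}
The {\it $k$-halfspace closure} $\cH_k(P)$ is the intersection of the sets $Q_I$ over all $Q\supseteq P$ that are intersections of at most $k$ rational halfspaces. The {\it $k$-dimensional projection closure} $\cP_k(P)$ is the intersection of the sets $(P+V)_I$ over all rational linear subspaces $V$ of codimension at most $k$. The {\it two-halfspace closure} is $\cT(P):=\cH_2(P)$.
\end{definition}

We have $P_I\subseteq\cP_k(P)\subseteq\cH_k(P)\subseteq P$, since the lineality space of an intersection of $k$ halfspaces has codimension at most $k$. For $k=1$ both closures equal $\cC(P)$. It is shown in~\cite{BJ} that $\cT(P)=\cP_2(P)$, that this set is a rational polyhedron, and that
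\begin{equation}\label{eq:sandwich}
\cS(\cS(P))\subseteq\cT(P)\subseteq\cS(P).
\end{equation}

The appeal of $\cT(P)$ is that once two halfspaces are chosen, what remains is a planar problem that can be solved quickly. The cost of {\it choosing} them does not seem to have been considered. We ask three questions.
\begin{enumerate}
\item In fixed dimension, can one decide in polynomial time whether some pair of halfspaces cuts off a given point?
\item What happens at the higher levels of the two hierarchies, as they approach the tractable set $P_I$?
\item Does a point outside $\cT(P)$ always violate a two-halfspace cut of polynomial size?
\end{enumerate}

Theorem~\ref{thm:known} suggests that Question 1 has a positive answer. Our main result is that the answer is negative, unless $\mathrm{P}=\mathrm{NP}$, in the smallest case where $\cT(P)$ can differ from $P_I$. By a {\it simplicial cone} in $\R^n$ we mean the solution set of $n$ rational inequalities with linearly independent normals.

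\begin{theorem}\label{thm:main}
Fix $k\geq2$ and $0<\delta<1$, and let $\cX$ be $\cH_k$ or $\cP_k$. The following problems are NP-hard.
\begin{enumerate}
\item Given a simplicial cone $C\subseteq\R^{k+1}$ and a rational point $x$, decide whether $x\notin\cX(C)$.
\item Given a simplicial cone $C\subseteq\R^{k+1}$ of encoding size $L$, approximate $\min\{\sigma(x):x\in\cX(C)\}$ within a factor of $2^{L^{1-\delta}}$, where $\sigma(x)$ is the sum of the $k+1$ slacks.
\item Given a rational parallelepiped $B\subseteq\R^{k+1}$, decide whether $\cX(B)=\emptyset$.
\end{enumerate}
\end{theorem}

The minimum of $\sigma$ over $C$ is $0$, so the number in part 2 is the amount by which the closure improves the linear programming bound. The theorem also answers Question 2.

\begin{corollary}\label{cor:dichotomy}
Assume $\mathrm{P}\neq\mathrm{NP}$, and fix positive integers $k,m,n$.
\begin{enumerate}
\item For polyhedra given by $m$ inequalities, membership in $\cH_k(P)$ can be decided in polynomial time if and only if $k=1$ or $k\geq m$.
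\item For polyhedra in $\R^n$, membership in $\cP_k(P)$ can be decided in polynomial time if and only if $k=1$ or $k\geq n$.
\end{enumerate}
\end{corollary}

Unlike $\cP_k$, the closure $\cH_k$ can be nontrivial when $k$ exceeds the dimension. It equals the integer hull once $n\leq\log_2k$, by the integer Helly theorem~\cite{Doi}. Hardness sets in a bounded number of dimensions later.

\begin{theorem}\label{thm:log}
For every $k\geq3$, it is NP-hard to decide whether $x\notin\cH_k(P)$ for polyhedra $P$ given by $k+1$ inequalities in dimension $4+\lceil\log_2(k-2)\rceil$.
\end{theorem}

\paragraph{An explicit description.} The proof in~\cite{BJ} that $\cT(P)$ is a polyhedron extracts a finite subfamily from an infinite family of cuts, and gives no bound on its members. The next theorem supplies one, and with it a positive answer to Question 3.

\begin{theorem}\label{thm:explicit}
Let $P=\{x:Ax\leq b\}$ be nonempty, where $A\in\Z^{m\times n}$ has entries of absolute value at most $\Delta$ and $b\in\Z^m$. Let $F$ consist of one point from each minimal face of $P$. Then
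$$\cT(P)=\bigcap_{\substack{\pi\in\Z^n\\ \|\pi\|_\infty\leq m\Delta}}\ \bigcap_{v\in F}\ \cC\big(P^{\pi,\lfloor\langle\pi,v\rangle\rfloor}\big).$$
\end{theorem}

\begin{corollary}\label{cor:NP}
The polyhedron $\cT(P)$ is described by inequalities whose size is polynomial in the size of $P$. Moreover:
\begin{enumerate}
\item Deciding whether $x\notin\cT(P)$ and deciding whether $\cT(P)=\emptyset$ are NP-complete, both in variable dimension and in dimension three.
\item In fixed dimension, $\cT(P)$ can be computed in time polynomial in $\Delta$ and the size of $P$.
\item In fixed dimension, if $P_I$ is full-dimensional, one can decide in polynomial time whether $\cT(P)=P_I$.
\end{enumerate}
\end{corollary}

Thus large coefficients are essential for the hardness of $\cT$ in fixed dimension. By part 1, the assumption on $P_I$ in part 3 cannot be dropped unless $\mathrm P=\mathrm{NP}$.

\paragraph{Between two rounds of split cuts.} The rank of $P$ with respect to a closure is the number of rounds needed to reach $P_I$. Basu and Jiang deduce from~\eqref{eq:sandwich} that $\frac12\rank_{\cS}(P)\leq\rank_{\cT}(P)\leq\rank_{\cS}(P)$. In Section~\ref{sec:example} we show that our three-dimensional parallelepipeds all have CG rank and split rank exactly two. Each of them attains one of these two bounds, and it is NP-hard to tell which.

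\paragraph{Related hardness results.} Deciding emptiness is NP-hard for the CG closure~\cite{CoLi} and for the split closure~\cite{Lee}. These reductions, like those in~\cite{Eis,CL}, use a growing number of variables. Our source of hardness is the quadratic congruence problem of Manders and Adleman~\cite{MA}, which has been used before for {\it nonlinear} integer optimization in fixed dimension~\cite{DHKW}. Here all the data are linear, and the quadratic term comes from the choice of a halfspace. Part 3 of Theorem~\ref{thm:main} is proved by asking whether a lattice arrangement of parallelepipeds meets every line through a given point. This is a version, for general lattices, of Cusick's view-obstruction problem~\cite{Cus}.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy}}\label{sec:main}

We reduce from the NP-complete problem {\sc Partition}~\cite{Karp}. An instance consists of positive integers $\beta_1,\dots,\beta_t$, where we may assume $t\geq4$. It is {\it solvable} if $\sum_i\eta_i\beta_i=0$ for some signs $\eta_i\in\{-1,1\}$. We need a form of the Manders--Adleman reduction that also excludes rational solutions with small denominators. Its proof is in Appendix~\ref{sec:appendix}.

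\begin{lemma}\label{lem:MA}
Given an instance of {\sc Partition} of size $\ell$ and an integer $G\geq4$, one can compute in polynomial time integers $U,M\geq1$ and $0\leq r<M$, with $M\leq U^2$ and $\log U=O(\ell(\ell+\log G))$, such that the following hold.
\begin{enumerate}
\item If the instance is solvable, then $a^2\equiv r\pmod M$ for some integer $a$ with $|a|\leq U$.
\item If it is not, then $h(v^2-ru^2)\not\equiv0\pmod M$ for all integers $h,u,v$ with $1\leq h,u\leq2G$ and $|v|\leq Uu$.
\end{enumerate}
\end{lemma}

Let $n=k+1\geq3$. Given $G$ and the output of the lemma, put
\begin{gather*}
K=100U^2G^2M,\qquad N=KU+1,\qquad J=2N,\qquad D=K^2M,\\
c=N^2-K^2r,\qquad W=2D/G,\qquad \eps=D^{-2n-2}.
\end{gather*}
We have $c\equiv N\equiv1\pmod K$, and every prime factor of $D$ divides $K$. Hence $c$ and $N$ are coprime to $D$. We also record that
\begin{equation}\label{eq:sizes}
J\leq4KU,\qquad JUG\leq W/50,\qquad W\leq D/2.
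\end{equation}

\begin{definition}\label{def:instance}
For $x\in\R^n$ let $\omega(x)=x_3+\dots+x_n$. Define the lattice
$$\Lambda=\{x\in\Z^n:\ cx_1\equiv N\omega(x)\ \text{ and }\ cx_2\equiv K\omega(x)\pmod D\}$$
and the simplicial cone $C=\{x:s_1(x),\dots,s_n(x)\geq0\}$, where
\begin{align*}
s_1(x)&=x_3+J-2J(x_1+Ux_2), & s_3(x)&=x_3-\eps,\\
s_2(x)&=x_3+J-2J(x_1-Ux_2), & s_i(x)&=x_i+1-\eps\quad(4\leq i\leq n).
\end{align*}
Let $\sigma=s_1+\dots+s_n$, let $f=De_3$, and let $B=C\cap(f-C)$.
\end{definition}

The lattice $\Lambda$ contains $D\Z^n$, and in particular $f$. The set $B$ is the parallelepiped
$$0\leq s_1,s_2\leq D+2J,\qquad\eps\leq x_3\leq D-\eps,\qquad|x_i|\leq1-\eps\quad(i\geq4),$$
and the map $x\mapsto f-x$ preserves both $B$ and $\Lambda$. By~\eqref{eq:sizes}, $1+2J(1+U)\leq D$, so
\begin{equation}\label{eq:lip}
|s_i(x)-s_i(x')|\leq D\,\|x-x'\|_\infty\qquad\text{for all }i,x,x'.
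\end{equation}

Whenever we work with this construction, integer hulls and closures are taken with respect to $\Lambda$. This is only a choice of coordinates. If $\bar c$ is the inverse of $c$ modulo $D$, then $\Lambda$ has the basis $De_1$, $De_2$, $\bar cNe_1+\bar cKe_2+e_3$ and $e_i-e_3$ for $i\geq4$. Rewriting the data in this basis gives an instance over $\Z^n$, of size $O(\log D)$ for fixed $n$.

The idea is easiest to see for $n=3$. The lattice point $0$ lies just outside the facet $s_3=0$. A projection moves it into the image of $C$ unless the direction of projection is almost parallel to that facet. So one of the two halfspaces is spent on $s_3\geq0$. The other has to combine $s_1$ and $s_2$, and the useful combinations correspond to solutions of a quadratic congruence.

\begin{lemma}\label{lem:yes}
Suppose the instance is solvable. Then there are an intersection $Q\supseteq C$ of $n-1$ rational halfspaces and a linear function $g$ such that $g\geq D$ on $Q\cap\Lambda$, $g\leq\sigma$ on $C$, and $g(f)=D$.
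\end{lemma}

\begin{proof}
Take $a$ from Lemma~\ref{lem:MA} and put $j=N-Ka$, so that $1\leq j<J$. Define
$$p(x)=x_1+ax_2,\qquad s_0(x)=x_3+J-2Jp(x),\qquad g(x)=\omega(x)-jp(x).$$
Clearly $g(f)=D$. Since $|a|\leq U$, the function $s_0$ is a convex combination of $s_1$ and $s_2$. Thus $Q=\{x:s_0(x),s_3(x),\dots,s_n(x)\geq0\}$ contains $C$.

Let $x\in Q\cap\Lambda$. Modulo $D$ we have $cp(x)\equiv(N+Ka)\omega(x)$ and $j(N+Ka)=N^2-K^2a^2\equiv c$. Hence $cjp(x)\equiv c\,\omega(x)$, and so $D$ divides $g(x)$. By integrality, $x_3\geq1$ and $x_i\geq0$ for $i\geq4$. If $p(x)\leq0$, this gives $g(x)>0$. If $p(x)\geq1$, then $s_0(x)\geq0$ gives $x_3\geq J(2p(x)-1)\geq Jp(x)>jp(x)$, and again $g(x)>0$. Therefore $g(x)\geq D$.

Finally, for $x\in C$ we have
$$x_3-jp(x)=x_3-\frac{j}{2J}\big(x_3+J-s_0(x)\big)\leq x_3-\frac12+s_0(x)\leq s_1(x)+s_2(x)+s_3(x).$$
Adding $x_i\leq s_i(x)$ for $i\geq4$ yields $g(x)\leq\sigma(x)$.
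\end{proof}

For unsolvable instances we will show that, in every direction, some line through a lattice point meets a small corner of $C$. Define
\begin{align*}
R&=\{x\in C:\ s_1(x),s_2(x),x_3\leq W,\ \ x_i\leq\tfrac12\text{ for }i\geq4\},\\
R_0&=\{x\in\R^n:\ 1\leq s_1(x),s_2(x),x_3\leq W-1,\ \ x_i=0\text{ for }i\geq4\}.
\end{align*}
Then $R\subseteq B$, and all $n$ slacks are at most $W$ on $R$. By~\eqref{eq:lip}, $R$ contains every point within $\ell_\infty$-distance $1/(2D)$ of $R_0$. We start with directions in the plane of the first two coordinates.

\begin{lemma}\label{lem:planar}
Suppose the instance is not solvable, and let $d=(d_1,d_2,0,\dots,0)$ be a nonzero integer vector. Then $z+\R d$ meets $R_0$ for some $z\in\Lambda$.
\end{lemma}

\begin{proof}
Choose coprime integers $u,v$ with $ud_1+vd_2=0$ and $u\geq0$. The pairs $(h,w)\in\Z^2$ satisfying
\begin{equation}\label{eq:image}
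ch\equiv(uN+vK)w\pmod D
\end{equation}
form a lattice of determinant $D$. By Minkowski's theorem, there is a nonzero such pair with $|h|\leq G$ and $|w|\leq D/G=W/2$. Here $w\neq0$, since otherwise $D$ would divide $h$. Changing signs, we assume $w\geq1$.

Take $z=(z_1,z_2,w,0,\dots,0)\in\Lambda$. Then $uz_1+vz_2\equiv h\pmod D$. As $u$ and $v$ are coprime, we can add a vector of $D\Z^2$ to $(z_1,z_2)$ so that $uz_1+vz_2=h$. The line $z+\R d$ now consists of the points $x=(x_1,x_2,w,0,\dots,0)$ with $ux_1+vx_2=h$. We must find one with $1\leq s_1(x),s_2(x)\leq W-1$.

\medskip\noindent{\it Case 1: $|v|>Uu$.} The integers $-Uu+v$ and $-Uu-v$ are nonzero and have opposite signs. So we can take $(x_1,x_2)=\lambda(-U,\pm1)$ for a suitable sign and some $0\leq\lambda\leq G$. The two slacks are then $w+J$ and $w+J+4JU\lambda$. Both lie between $1$ and $W/2+5JUG\leq W-1$.

\medskip\noindent{\it Case 2: $|v|\leq Uu$.} Then $u\geq1$, and we take $(x_1,x_2)=(h/u,0)$. Both slacks equal $w+J-2Jh/u$, which is at most $W/2+3JG\leq W-1$. Suppose they are smaller than $1$, that is, $u(w+J-1)<2Jh$. This implies
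$$1\leq h\leq G,\qquad u<2G,\qquad uw<2JG.$$
Reducing~\eqref{eq:image} modulo $K$ gives $uw\equiv h\equiv hN\pmod K$. Write $uw=hN+K\mu$ with $\mu\in\Z$. Both $uw$ and $hN$ lie between $0$ and $2JG\leq8KUG$, so $|\mu|\leq8UG$. Multiplying~\eqref{eq:image} by $u$ gives
$$uh(N^2-K^2r)\equiv(uN+vK)(hN+K\mu)\pmod{K^2M},$$
which simplifies to
\begin{equation}\label{eq:expand}
N(u\mu+vh)+K(v\mu+uhr)\equiv0\pmod{KM}.
\end{equation}
Thus $K$ divides $u\mu+vh$. Since $|u\mu+vh|\leq18UG^2<K$, we get $u\mu=-vh$. Now~\eqref{eq:expand} says that $M$ divides $v\mu+uhr$. Multiplying by $-u$, we find that $M$ divides $h(v^2-ru^2)$. This contradicts part 2 of Lemma~\ref{lem:MA}.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose the instance is not solvable, and let $d\in\R^n$ be nonzero. Then there are $z\in\Lambda$ and $x\in R$ with $x-z\in\R d$ and $\|x-z\|_\infty\leq D^{2n+1}$.
\end{lemma}

\begin{proof}
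Scale $d$ so that $\|d\|_\infty=1$. By Dirichlet's theorem on simultaneous approximation, there are an integer $1\leq q\leq D^{2n}$ and a vector $d'\in\Z^n$ with $\|qd-d'\|_\infty\leq D^{-2}$. Note that $d'\neq0$.

Suppose first that $d'_i=0$ for all $i\geq3$. Lemma~\ref{lem:planar} gives $z\in\Lambda$ and $\lambda\in\R$ with $z+\lambda d'\in R_0$. Since $Dd'\in\Lambda$, we may assume $|\lambda|\leq D/2$. The point $x=z+\lambda qd$ is within distance $1/(2D)$ of $z+\lambda d'$, so it lies in $R$. Also $\|x-z\|_\infty=|\lambda|q\leq D^{2n+1}$.

Suppose next that $d'_i\neq0$ for some $i\geq3$. Then $|d_i|\geq1/(2q)$. Replacing $d$ by $-d$ if necessary, we have $d_i\geq D^{-2n}/2$. Take
$$z=e_3-e_i,\qquad x=z+\frac{d}{2D};$$
in particular, $z=0$ if $i=3$. We have $z\in\Lambda$ because $z_1=z_2=\omega(z)=0$. Since $s_i(z)=-\eps$, we get $s_i(x)\geq-\eps+D^{-2n-1}/4\geq0$. Moreover, $s_1(z)=s_2(z)\in\{J,J+1\}$, and $z$ satisfies every defining inequality of $R$ other than $s_i\geq0$ with slack at least $1/2$. By~\eqref{eq:lip}, these inequalities still hold at $x$. Hence $x\in R$.
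\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x^*$ be the point at which all $n$ slacks equal $W$, so that $\sigma(x^*)=2nD/G$. We claim that
\begin{align}
\text{solvable}&\ \Longrightarrow\ \sigma\geq D\text{ on }\cH_k(C),\ \text{ and }\ \cH_k(B)=\emptyset,\label{eq:yes}\\
\text{not solvable}&\ \Longrightarrow\ x^*\in\cP_k(C),\ \text{ and }\ f/2\in\cP_k(B).\label{eq:no}
\end{align}

For~\eqref{eq:yes}, take $Q$ and $g$ from Lemma~\ref{lem:yes}. On $\cH_k(C)\subseteq C\cap Q_I$ we have $\sigma\geq g\geq D$. Both $Q$ and $f-Q$ contain $B$. Since $g\geq D$ on $Q_I$ and $g\leq0$ on $(f-Q)_I=f-Q_I$, the set $\cH_k(B)$ is empty.

For~\eqref{eq:no}, let $V$ be a rational subspace of codimension at most $k=n-1$. Apply Lemma~\ref{lem:no} to a nonzero $d\in V$ to obtain $z$ and $x$. Then $z\in(C+V)_I$. A nonempty integer hull of a rational polyhedron has the same recession cone as the polyhedron~\cite[Section 16.2]{Sch}. Now $x-z\in V$, and $x^*-x$ is a recession direction of $C$ because all slacks at $x$ are at most $W$. Therefore $x^*\in(C+V)_I$. Furthermore, $x$ and $f-x$ lie in $B$, so the lattice points $z$ and $f-z$ lie in $B+V$. Their midpoint $f/2$ lies in $(B+V)_I$.

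As $\cP_k\subseteq\cH_k$, both implications hold with $\cX$ in place of either closure. Taking $G=4n$ proves parts 1 and 3. For part 2, the minimum is at least $D$ in the solvable case and at most $2nD/G$ otherwise. Take $G=2^{\ell^\kappa}$ with $\kappa=\lceil1/\delta\rceil$. The reduction runs in polynomial time, and $L=O(\log D)=O(\ell^{\kappa+1})$. Since $(\kappa+1)(1-\delta)<\kappa$, the ratio $G/(2n)$ exceeds the square of $2^{L^{1-\delta}}$ for all large $\ell$. An approximation within the stated factor therefore distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $P$ has $m$ inequalities, a unimodular transformation computable in polynomial time~\cite[Chapter 5]{Sch} turns it into the product of a linear space and a polyhedron in at most $m$ variables. The CG closure and the integer hull respect this product. We also have $\cH_k(P)=P_I$ for $k\geq m$ and $\cP_k(P)=P_I$ for $k\geq n$. So all the positive statements follow from Theorem~\ref{thm:known}.

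For $2\leq k<m$, use Theorem~\ref{thm:main} and repeat inequalities. For $2\leq k<n$, use the polyhedron $C\times\R^{n-k-1}$, where $C\subseteq\R^{k+1}$. Its sums with rational subspaces of codimension at most $k$ are exactly the sets $(C+V)\times\R^{n-k-1}$ with $V\subseteq\R^{k+1}$ rational of codimension at most $k$. Hence its closure is $\cP_k(C)\times\R^{n-k-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}

In Section~\ref{sec:main}, each variable beyond the third uses up one halfspace. We now use up $k-2$ halfspaces with logarithmically many variables. The device is a family of lattice points, no two of which can be cut off by the same halfspace. Kaibel and Weltge~\cite{KW} call such a family a hiding set.

Let $\nu=\lceil\log_2(k-2)\rceil$. Choose a set $\Sigma$ of $k-2$ binary words of length at most $\nu$ such that every word of length $\nu$ has exactly one prefix in $\Sigma$. (Start from the empty word, and repeatedly replace a shortest word by its two extensions.) For $\tau\in\Sigma$, let $\hat\tau\in\{0,1\}^\nu$ be $\tau$ padded with zeros, and define
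$$\phi_\tau(y)=\sum_{i:\,\tau_i=0}y_i+\sum_{i:\,\tau_i=1}(1-y_i),\qquad y\in\R^\nu.$$
These functions have the following properties.
\begin{enumerate}
\item[(a)] Every $y\in\Z^\nu$ has $\phi_\tau(y)\leq0$ for some $\tau\in\Sigma$. Take the prefix of the word that has a $1$ exactly where $y_i\geq1$.
\item[(b)] $\phi_\rho(\hat\tau)\geq1$ for distinct $\rho,\tau\in\Sigma$, because $\rho$ is not a prefix of $\hat\tau$.
\item[(c)] $\phi_\tau\geq0$ on $[0,1]^\nu$, and $\phi_\tau\geq-\nu$ on $[-1,0]^\nu$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Take $\Lambda,C,B,f$ from Definition~\ref{def:instance} with $n=3$ and $G=4$, and put $\eta=1/(kD^8)$. In $\R^3\times\R\times\R^\nu$ define
\begin{align*}
\Lambda'&=\{(x+y_0f/2,\ y_0,\ y):\ x\in\Lambda,\ y_0\in\Z,\ y\in\Z^\nu\},\\
P&=\{(x,y_0,y):\ x\in C,\ \ y_0\leq1-\eta+\phi_\tau(y)/k\ \text{ for all }\tau\in\Sigma\}.
\end{align*}
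Thus $P$ has $k+1$ inequalities, and it contains $B\times\{0\}\times\{0\}$. Let $\bar x=(f/2,0,0)$. We show that, with respect to $\Lambda'$, we have $\bar x\notin\cH_k(P)$ if and only if the instance is solvable.

Suppose it is solvable, and take $Q$ and $g$ from Lemma~\ref{lem:yes}. Replacing $C$ by $Q$ in the definition of $P$ gives a relaxation with $k$ inequalities. By (a), its lattice points satisfy $y_0\leq0$. Those with $y_0=0$ have $x\in Q\cap\Lambda$, and hence $g(x)\geq D$. Since $g(f/2)=D/2$, the point $\bar x$ is not in their convex hull.

Suppose it is not solvable, and let $Q'\supseteq P$ be an intersection of at most $k$ halfspaces. Consider the points $z_\tau=(f/2,1,\hat\tau)\in\Lambda'$. By (c), the mirror image $2\bar x-z_\tau=(f/2,-1,-\hat\tau)$ lies in $P\cap\Lambda'$. So if some $z_\tau$ lies in $Q'$, then $\bar x\in Q'_I$. Otherwise, for each $\tau$ choose a halfspace $H_\tau$ of $Q'$ that excludes $z_\tau$. For $\rho\neq\tau$, the midpoint of $z_\rho$ and $z_\tau$ lies in $P$, by (b), (c) and $\eta\leq1/(2k)$. Hence the $H_\tau$ are distinct, and at most two other halfspaces remain.

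Choose a nonzero $d\in\R^3$ such that $(d,0,0)$ is parallel to the boundaries of the remaining halfspaces. Lemma~\ref{lem:no} gives $z\in\Lambda$ and $x\in B$ with $x-z\in\R d$ and $\|x-z\|_\infty\leq D^7$. The remaining halfspaces contain $(x,0,0)$, and therefore $(z,0,0)$. By~\eqref{eq:lip}, $s_i(z)\geq-D^8$ for $i=1,2,3$, whereas $s_i(f/2)\geq1$. Since $1-\eta-\eta D^8\geq0$, this and (c) show that
$$(1-\eta)z_\tau+\eta\,(z,0,0)\in P\subseteq H_\tau.$$
As $z_\tau\notin H_\tau$, it follows that $(z,0,0)\in H_\tau$ for every $\tau$. Thus $(z,0,0)\in Q'$. The same argument with $f-z$ and $f-x$ shows that $(f-z,0,0)\in Q'$. The midpoint of these two lattice points is $\bar x$, so $\bar x\in Q'_I$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:NP}}

In this section the lattice is $\Z^n$.

\begin{definition}
A {\it certificate} for $P$ is a pair $(g,p)$ of affine functions with integer coefficients and constant terms, such that $0<p(x)<1$ for all $x\in P$ with $g(x)\leq0$. The inequality $g\geq1$ is its {\it cut}.
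\end{definition}

If $p(x)=\langle\pi,x\rangle-\pi_0$, the condition says that $g>0$ on the polyhedron $P^{\pi,\pi_0}$. Hence the cuts of all certificates with this $p$ describe $\cC(P^{\pi,\pi_0})$.

The next lemma is implicit in the proofs that planar cones have split rank at most two; see~\cite{DL}, \cite{BCDJ} and~\cite[Appendix A]{BJ}. We give the short argument.

\begin{lemma}\label{lem:cert}
Every point outside $\cT(P)$ violates the cut of some certificate for $P$.
\end{lemma}

\begin{proof}
It suffices to describe the integer hull of any $Q=H_1\cap H_2\supseteq P$ by cuts of certificates for $Q$. If the two normals are linearly dependent, then $Q_I=(H_1)_I\cap(H_2)_I$ and we can take $p=0$. Otherwise, after a unimodular transformation and removal of the lineality space, $Q$ is a simplicial cone in $\R^2$.

Consider an edge of $Q_I$. After an affine unimodular transformation, it is defined by $x_2\geq1$ and contains $(0,1)$ and $(1,1)$. If $Q$ misses the line $x_2=0$, then $(x_2,0)$ is a certificate. Otherwise $Q$ meets this line in an interval without integer points. An integer shear fixing the line $x_2=1$ moves the interval into $0<x_1<1$. Now let $x\in Q$ with $x_2\leq0$. If $x_1\leq0$, the segment from $x$ to $(0,1)$ would meet the line $x_2=0$ outside the interval. If $x_1\geq1$, so would the segment from $x$ to $(1,1)$. Hence $(x_2,x_1)$ is a certificate.
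\end{proof}

To bound $\pi$ we reduce multipliers modulo one, as is done for split cuts in~\cite{CL,DGL}. This can be done without changing $g$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $(g,p)$ be a certificate. By Lemma~\ref{lem:cert}, it is enough to show that $g\geq1$ is valid for $\cT(P)$, and that $p$ can be replaced by a function $\langle\pi,x\rangle-\lfloor\langle\pi,v\rangle\rfloor$ with $\pi$ and $v$ as in the theorem. If $g>0$ on $P$, then $g\geq1$ is a CG cut and we take $\pi=0$.

Otherwise, let $s(x)=b-Ax$. The functions $p$ and $1-p$ have positive minima on the nonempty polyhedron $\{x:s(x)\geq0,\ g(x)\leq0\}$. By Farkas' lemma,
\begin{equation}\label{eq:farkas}
p=\gamma+\langle u,s\rangle-\alpha g,\qquad1-p=\gamma'+\langle u',s\rangle-\alpha'g,
\end{equation}
with rational $\gamma,\gamma'>0$, $\alpha,\alpha'\geq0$ and $u,u'\geq0$. The two inequalities $p+\alpha g\geq\gamma$ and $1-p+\alpha'g\geq\gamma'$ are valid for $P$. An integer point satisfying both cannot have $g\leq0$, since it would then have $0<p<1$. Thus $g\geq1$ is valid for $\cT(P)$.

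Choose $\theta\in[0,1]$ with $(1-\theta)\alpha=\theta\alpha'$, and put $\rho=(1-\theta)u-\theta u'$. Combining the identities~\eqref{eq:farkas} with weights $1-\theta$ and $-\theta$ shows that $p-\langle\rho,s\rangle$ is constant. Round each entry of $\rho$ towards zero to obtain $\zeta\in\Z^m$, and let $p'=p-\langle\zeta,s\rangle$. Since $-u'\leq\zeta\leq u$, the identities~\eqref{eq:farkas} hold for $p'$ with the nonnegative multipliers $u-\zeta$ and $u'+\zeta$. So $(g,p')$ is a certificate. The linear part of $p'$ is $\pi=A^T(\zeta-\rho)$, which satisfies $\|\pi\|_\infty\leq m\Delta$.

It remains to find $v\in F$ with $0<p'(v)<1$, for then $p'(x)=\langle\pi,x\rangle-\lfloor\langle\pi,v\rangle\rfloor$. If $g$ is bounded below on $P$, take $v\in F$ minimizing $g$. If not, take any $v\in F$ and a ray in $P$ from $v$ along which $g$ decreases. Far along this ray we have $0<p'<1$. Hence $p'$ is constant on the ray, and $0<p'(v)<1$.
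\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:NP}]
We may assume $P\neq\emptyset$, and we choose the points of $F$ of polynomial size. Each polyhedron $P^{\pi,\pi_0}$ in Theorem~\ref{thm:explicit} is generated by points and directions of polynomial size. It therefore has an integral description whose rows have polynomial size~\cite[Theorem 10.2]{Sch}. Its CG closure is described by these rows and by roundings of combinations of at most $n$ of them with multipliers in $[0,1)$. So $\cT(P)$ is described by the cuts of finitely many certificates, each of polynomial size.

A certificate can be checked by linear programming. One certificate suffices to show $x\notin\cT(P)$, and by Helly's theorem $n+1$ suffice to show $\cT(P)=\emptyset$. Together with Theorem~\ref{thm:main}, this proves part 1. For part 2, apply Theorem~\ref{thm:known} to each of the $(2m\Delta+1)^n|F|$ polyhedra in Theorem~\ref{thm:explicit}.

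For part 3, compute the facets of $P_I$ and write each as $g\geq1$, where the linear part of $g$ has coprime integer coefficients. If each is the cut of a certificate, then $\cT(P)=P_I$. Conversely, suppose $\cT(P)=P_I$. Each facet occurs in the finite description above, so there is a certificate $(g',p)$ with $g'-1=\lambda(g-1)$ for a positive integer $\lambda$. Since $g\leq0$ implies $g'\leq0$, the pair $(g,p)$ is also a certificate. To decide whether a suitable $p$ exists for a given $g$, write $\{x\in P:g(x)\leq0\}=\conv(X)+\cone(Y)$. We need $0<p<1$ on $X$, and the linear part of $p$ must vanish on $Y$. This is an integer linear program in $n+1$ variables, which can be solved in polynomial time~\cite{Len}.
\end{proof}

\section{Example that shows the two-halfspace rank is hard when the split rank is known}\label{sec:example}

\begin{example}
Let $B$ and $\Lambda$ be as in Definition~\ref{def:instance}, with $n=3$.
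\end{example}

\noindent{\bf Claim:} For every instance, $\rank_{\cC}(B)=\rank_{\cS}(B)=2$. The two-halfspace rank of $B$ is $1$ if the instance is solvable, and $2$ otherwise.

\begin{proof}
We first show that $\cC(\cC(B))=\emptyset$. The functions $\psi_1(x)=(Kx_1-Nx_2)/D$ and $\psi_2(x)=x_2/K$ take integer values on $\Lambda$. On $B$ we have $|x_1\pm Ux_2|\leq(D+J)/(2J)\leq D/J$, and hence $|x_2|\leq D/(UJ)$. Using $Kx_1-Nx_2=K(x_1-Ux_2)-x_2$ and $M\leq U^2$, we obtain
$$|\psi_1|\leq\frac{K+1}{J}<1,\qquad|\psi_2|\leq\frac{KM}{UJ}<\frac{M}{2U^2}<1\qquad\text{on }B.$$
So $x_1=x_2=0$ on $\cC(B)$, and $\cC(B)$ lies in a closed segment strictly between $0$ and $f$. Since $N$ is coprime to $D$, the vector $f$ is primitive in $\Lambda$. Some linear function that is integer on $\Lambda$ therefore has value $1$ at $f$. Rounding its two bounds on the segment gives the empty set.

Next we show that $f/2\in\cS(B)$. Let $p$ be an affine function that is integer on $\Lambda$ and has $0<p(f/2)<1$. Then $p(0)+p(f)=1$, so $p(f-x)=1-p(x)$. It suffices to find $x\in B$ with $p(x)\leq0$, since $x$ and $f-x$ then lie on opposite sides of the split. Replacing $p$ by $1-p$, we may assume $p(0)\leq0$. If $p(0)\leq-1$, take $x=f/4$. If $p(0)=0$, then $p(x)=(x_3+\gamma_1x_1+\gamma_2x_2)/D$. Here $\gamma_1,\gamma_2\in\Z$ because $D\Z^3\subseteq\Lambda$, and some $\gamma_i$ is nonzero because $\Lambda$ has a point with $x_3=1$. One of the two points $\eps(e_3\pm e_i)\in B$ then satisfies $p\leq0$.

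Since $\cT\subseteq\cS\subseteq\cC$, the claim now follows from~\eqref{eq:yes} and~\eqref{eq:no}.
\end{proof}

In particular, $B$ contains no lattice point. So for $n=3$ the minimum of $\sigma$ over $C\cap\Lambda$ lies between $D-1$ and $\sigma(f)\leq4D$. The two-halfspace closure of $C$ thus closes at least a quarter of the integrality gap for solvable instances, and at most a fraction $7/G$ of it for the others.

\section{Future directions}

Corollary~\ref{cor:dichotomy} settles which closures $\cP_k$ are tractable in each dimension. For $\cH_k$ with $k\geq3$, Theorem~\ref{thm:log} leaves a bounded number of dimensions undecided; the first open case is $k=n=3$. We expect that no new tractable cases occur.

\begin{conjecture}
For any $k\geq2$ and $n\geq3$, either $\cH_k(P)=P_I$ for all rational polyhedra $P\subseteq\R^n$, or it is NP-hard to decide whether $x\notin\cH_k(P)$ in dimension $n$.
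\end{conjecture}

For $k\geq3$ we have proved hardness only, and have no counterpart of Theorem~\ref{thm:explicit}. Our reductions also concern a single round: the parallelepipeds of Section~\ref{sec:example} vanish after two. It would be interesting to know whether every fixed iterate of $\cT$ is hard in dimension three.

\appendix

\section{Quadratic congruences with a gap}\label{sec:appendix}

The construction below is that of Manders and Adleman~\cite{MA}, with larger moduli to absorb the factors $h$ and $u$.

\begin{proof}[Proof of Lemma~\ref{lem:MA}]
Put $E=2G$. Let $q_0$ be the least power of $2$ exceeding $E^2\sum_i\beta_i$. Let $p_1,\dots,p_t$ be the first $t$ odd primes, let $q_i$ be the least power of $p_i$ exceeding $4tq_0E^3$, and put $\Pi=q_1\cdots q_t$.

For each $i$, the congruence $\tau\,\Pi/q_i\equiv\beta_i\pmod{q_0}$ has two solutions $\tau\in\{1,\dots,2q_0\}$. They differ by $q_0$, so one of them, say $\tau_i$, is not divisible by $p_i$. Put $\theta_i=\tau_i\Pi/q_i$. Then
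$$\theta_i\equiv\beta_i\pmod{q_0},\qquad p_i\nmid\theta_i,\qquad q_j\mid\theta_i\quad(1\leq j\leq t,\ j\neq i).$$
Define $U=\theta_1+\dots+\theta_t$ and $M=q_0^2\,\Pi$. By the Chinese remainder theorem, choose $0\leq r<M$ with $r\equiv0\pmod{q_0^2}$ and $r\equiv\theta_i^2\pmod{q_i}$ for $i=1,\dots,t$. The choice of the $q_i$ gives
$$2E^3U<\Pi\qquad\text{and}\qquad U^2\geq\theta_1\theta_2\geq\Pi\,q_3q_4\geq M.$$
Each $q_i$ has $O(\ell+\log G)$ bits, which gives the bounds on the size and on the running time.

For signs $\eta\in\{-1,1\}^t$, the integer $a=\sum_i\eta_i\theta_i$ satisfies
\begin{equation}\label{eq:signs}
|a|\leq U,\qquad a\equiv\eta_i\theta_i\pmod{q_i}\quad(1\leq i\leq t),\qquad a\equiv\sum_i\eta_i\beta_i\pmod{q_0}.
\end{equation}
If $\sum_i\eta_i\beta_i=0$, it follows that $a^2\equiv r\pmod M$. This proves part 1.

For part 2, suppose that $M$ divides $h(v^2-ru^2)$, where $1\leq h,u\leq E$ and $|v|\leq Uu$. For each $i\geq1$, the number $q_i$ divides $h(v-\theta_iu)(v+\theta_iu)$. The last two factors differ by $2\theta_iu$, and $p_i\nmid2\theta_i$. So one of them is divisible by no higher power of $p_i$ than $u$ is. Hence $q_i$ divides $hu(v-\eta_i\theta_iu)$ for some sign $\eta_i$. Define $a$ from these signs. By~\eqref{eq:signs}, $\Pi$ divides $hu(v-au)$, whose absolute value is at most $2E^3U<\Pi$. Thus $v=au$.

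Now $q_0^2$ divides $hv^2=hu^2a^2$, so $q_0$ divides $hua$. By~\eqref{eq:signs}, $q_0$ divides $hu\sum_i\eta_i\beta_i$, whose absolute value is at most $E^2\sum_i\beta_i<q_0$. Therefore $\sum_i\eta_i\beta_i=0$, and the instance is solvable.
\end{proof}

\end{document}
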